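# The Two-step Krasnosel'skiĭ–Mann Algorithm for Proximal Gradient Operators: Convergence for All Parameters at the Rate $o(1/k)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Two-step Krasnosel'skiĭ–Mann Algorithm (TKMA) of He, Li, Lin and Han when the underlying operator $T$ is the proximal gradient operator of a convex problem. The existing theory forces the combination coefficient $t$ to vanish as the step size $\beta$ approaches $2/L$, and it does not cover the parameters used in practice. We prove that TKMA converges weakly for every $t\in[0,1]$ and every $\beta\in(0,2/L)$. The objective gap, the fixed-point residual and the distance between successive iterates are all $o(1/k)$ at the last iterate, with no assumption on the adaptive momentum, and the exponent is optimal. The analysis has two ingredients. First, a proximal gradient step from any point of the ball with diameter $[z,Tz]$ yields an objective value no larger than that of $z$, and the adaptive momentum keeps TKMA in such a ball. Second, for a general class of descent methods, the latest decrease is at most a constant times the average of the preceding ones. We also treat monotone inclusions and prove linear convergence for total variation denoising.

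**Key words.** Two-step Krasnosel'skiĭ–Mann algorithm, adaptive momentum, proximal gradient operator, last-iterate rate, image denoising

**AMS subject classifications.** 47J26, 65K05, 90C25

## 1. Introduction

Many models in imaging and data analysis minimize a sum $F=f+g$ of convex functions on a real Hilbert space $\mathcal H$, where $\nabla f$ is $L$-Lipschitz. The minimizers are the fixed points of the proximal gradient operator
$$T:=\operatorname{prox}_{\beta g}\circ(\mathcal I-\beta\nabla f),\qquad \beta\in(0,2/L).\tag{1.1}$$
This operator is $\alpha$-averaged nonexpansive with $\alpha=2/(4-\beta L)$ [4], and its Picard iteration is the Proximal Gradient Algorithm (PGA).

For a general $\alpha$-averaged operator, He, Li, Lin and Han [7] introduced the TKMA
$$x^{k+1}=(1-t)T^2x^k+t\,T^{\theta_k}x^k,\qquad \theta_k:=\frac{\langle Tx^k-x^k,\,T^2x^k-Tx^k\rangle}{\|Tx^k-x^k\|^2},\tag{1.2}$$
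where $T^\theta:=T+\theta(T-\mathcal I)$. They proved weak convergence for $t\in(0,1)$ when $\alpha\le1/2$, and for
$$0<t<\frac{(1-\alpha)^2+(1-\alpha)\sqrt{(1-\alpha)^2+8\alpha^2}}{4\alpha^2}\tag{1.3}$$
when $\alpha>1/2$. They also obtained $\|x^{k+1}-x^k\|=o(1/\sqrt k)$, assuming that $\alpha\le1/2$ and $\sum_k|\theta_{k+1}-\theta_k|<+\infty$.

Both experiments in [7] apply (1.2) to an operator of the form (1.1), with $t=1/2$ and $\beta L\ge1.99$. For the corresponding $\alpha$, condition (1.3) requires $t<0.004$, and the rate theorem does not apply. Nevertheless, the reported residuals decay faster than $1/k$. On other operators the method can fail: Zheng, Liang and Yang [14] observed that it stalls on certain primal-dual maps.

Averagedness alone cannot account for the experiments in [7]. On $\mathbb C\cong\mathbb R^2$, multiplication by
$$\tfrac23(1+i)=\tfrac16+\tfrac56\cdot\tfrac{3+4i}{5}\tag{1.4}$$
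is a contraction that is $\alpha$-averaged for all $\alpha\in[5/6,1)$. One step of (1.2) with $t=1/2$ multiplies by $\frac29+i$, so the iterates diverge. This leads to our question: *for which $t$ and $\beta$ does TKMA converge on the operators (1.1), and how fast?*

We answer it as follows.

- (i) TKMA converges weakly to a minimizer for all $t\in[0,1]$ and $\beta\in(0,2/L)$. The values $F(Tx^k)$ are nonincreasing, although both the distance to a minimizer and the residual can increase.
- (ii) The quantities $F(Tx^k)-\min F$, $\|Tx^k-x^k\|$ and $\|x^{k+1}-x^k\|$ are $o(1/k)$, with no condition on $\{\theta_k\}$. The exponent is optimal. Under quadratic growth the convergence is linear.
- (iii) If $\partial g$ is replaced by any maximally monotone operator, TKMA still converges for all $\beta\in(0,2/L)$ when $t\le1/2$, and for all $t<1$ when $f$ is quadratic.

The rates in (ii) have the same order as those of Davis and Yin [6] for the PGA, whose residuals are monotone. We do not claim that TKMA is faster than the PGA.

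The closest descent result we know is that of Iutzeler and Malick [9] for alternated inertia. It requires a momentum of at most $2-\beta L$, which again vanishes as $\beta\to2/L$. Our passage from descent to the objective rate follows Lee and Wright [10].

The last-iterate residual bound needs a further argument, given in Lemma 4.3. It is a robust discrete version of the classical fact that a convex function decreases convexly along its gradient flow [3]. The exact discrete analogue fails even for gradient descent with a constant step [1]. The idea of using intermediate iterates as comparison points comes from the analysis of subgradient methods [12, 13].

Section 2 collects the basic facts, and section 3 proves the descent property. Section 4 establishes convergence and the rates. Section 5 treats monotone inclusions, section 6 gives applications, and section 7 concludes.

## 2. Fixed-point formulation and basic inequalities

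In this section, we fix notation and recall some standard tools. Let $f:\mathcal H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $g$ be proper, lower semicontinuous and convex. We assume that $F=f+g$ has a minimizer. For $\beta\in(0,2/L)$, set
$$c:=1-\frac{\beta L}2\in(0,1),\qquad G:=\beta\nabla f,\qquad \Phi:=\beta(F-\min F).$$
The operator $T$ in (1.1) is nonexpansive, and $\operatorname{Fix}(T)=\operatorname{argmin}F$. For all $y,z\in\mathcal H$ we have
$$\beta f(z)\ge\beta f(y)+\langle Gy,z-y\rangle+\frac1{2\beta L}\|Gy-Gz\|^2,\tag{2.1}$$
$$\|Ty-Tz\|^2\le\langle Ty-Tz,\,(y-z)-(Gy-Gz)\rangle.\tag{2.2}$$
The first inequality holds for every smooth convex function. The second is the firm nonexpansiveness of $\operatorname{prox}_{\beta g}$; see [2].

**Lemma 2.1.** *For all $y\in\mathcal H$ and $z\in\operatorname{dom}g$,*
$$\Phi(Ty)+c\|Ty-y\|^2\le\Phi(z)+\langle Ty-y,z-y\rangle-\frac1{2\beta L}\|Gy-Gz\|^2.$$

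*Proof.* Let $w:=Ty-y$. Since $-w-Gy\in\beta\partial g(Ty)$,
$$\beta g(Ty)\le\beta g(z)+\langle w+Gy,z-y-w\rangle.$$
The Lipschitz continuity of $\nabla f$ gives $\beta f(Ty)\le\beta f(y)+\langle Gy,w\rangle+\frac{\beta L}2\|w\|^2$. Add these inequalities and bound $\beta f(y)$ by (2.1). ∎

We also need Opial's lemma combined with the demiclosedness principle [2, Lemma 2.47 and Corollary 4.28].

**Lemma 2.2.** *Let $T$ be nonexpansive with $\operatorname{Fix}(T)\ne\varnothing$. If $Tx^k-x^k\to0$ and $\|x^k-\hat x\|$ converges for every $\hat x\in\operatorname{Fix}(T)$, then $\{x^k\}$ converges weakly to a fixed point of $T$.*

## 3. A descent property of the TKMA

In this section, we identify a region from which a proximal gradient step is always safe, and show that the adaptive momentum stays in it.

**Theorem 3.1.** *For all $y\in\mathcal H$ and $z\in\operatorname{dom}g$,*
$$\Phi(Ty)+c\|Ty-y\|^2+c\|Ty-Tz\|^2\le\Phi(z)+\langle y-z,\,y-Tz\rangle.$$
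*In particular, $F(Ty)\le F(z)$ whenever $y$ lies in the closed ball with diameter $[z,Tz]$.*

*Proof.* Let $p:=Ty-Tz$ and $a:=Gy-Gz$. Then
$$\langle Ty-y,z-y\rangle=\langle y-z,y-Tz\rangle-\langle p,y-z\rangle.$$
By (2.2) and Young's inequality,
$$-\langle p,y-z\rangle-\frac{\|a\|^2}{2\beta L}\le-\|p\|^2-\langle p,a\rangle-\frac{\|a\|^2}{2\beta L}\le-c\|p\|^2.$$
Substituting into Lemma 2.1 proves the inequality. The ball in question is the set $\{y:\langle y-z,y-Tz\rangle\le0\}$. ∎

The point $y$ need not belong to $\operatorname{dom}g$. The ball cannot be enlarged uniformly in $\beta$. Indeed, for $f=\frac L2\|\cdot\|^2$, $g=0$ and the limiting step $\beta=2/L$, we have $T=-\mathcal I$ and $\Phi(Ty)-\Phi(z)=\langle y-z,y-Tz\rangle$. TKMA does not move in this example, so the condition $\beta<2/L$ cannot be dropped either.

From now on, $t\in[0,1]$ and $\{x^k\}$ is generated by (1.2). If $Tx^k=x^k$, we set $\theta_k:=1$, and the sequence is constant from then on. Define
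$$u^k:=Tx^k-x^k,\qquad v^k:=T^2x^k-Tx^k,\qquad s^k:=v^k-\theta_ku^k,\qquad h_k:=2-t+t\theta_k.$$
As noted in [7], the choice of $\theta_k$ makes $s^k$ orthogonal to $u^k$. The iteration can be written in three ways:
$$x^{k+1}=T^2x^k-ts^k=Tx^k+\theta_ku^k+(1-t)s^k=x^k+(1+t\theta_k)u^k+(1-t)v^k.\tag{3.1}$$

**Proposition 3.2.** *The following facts hold for all $k\in\mathbb N$:*

- *(i) $\Phi(Tx^{k+1})+c\|u^{k+1}\|^2\le\Phi(Tx^k)$;*
- *(ii) $\Phi(Tx^k)+c\|u^k\|^2\le\Phi(T^2x^k)+(1+\theta_k)\|u^k\|^2$;*
- *(iii) $\theta_k\in[c-1,1]$, $h_k\in[c,2]$ and $\|x^{k+1}-x^k\|\le2\|u^k\|$.*

*Proof.* By (3.1) and the orthogonality of $s^k$ and $u^k$,
$$\langle x^{k+1}-Tx^k,\,x^{k+1}-T^2x^k\rangle=-t(1-t)\|s^k\|^2\le0.$$
Thus (i) follows from Theorem 3.1 with $y=x^{k+1}$ and $z=Tx^k$. Item (ii) follows from Lemma 2.1 with $y=x^k$ and $z=T^2x^k$.

Lemma 2.1 with $y=z=Tx^k$ gives $\Phi(T^2x^k)\le\Phi(Tx^k)$, so (ii) implies $1+\theta_k\ge c$. Nonexpansiveness gives $\|v^k\|\le\|u^k\|$, and hence $\theta_k\le1$. Therefore $c\le1+\theta_k\le h_k\le2$. Finally, (3.1) yields $\|x^{k+1}-x^k\|\le h_k\|u^k\|$. ∎

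The two monotonicity properties on which the usual analysis of Krasnosel'skiĭ–Mann schemes rests both fail here.

**Example 3.3.** (a) *The distance to a minimizer can increase.* In $\mathbb R^3$, let $f$ be half the squared distance to $\{x:0\le x_1\le x_2\}$, so that $L=1$. Let $g$ be the indicator function of $\{x:x_2+x_3\le3x_1\}$. The origin is a minimizer. For $\beta=2$, $t=1$ and $x^0=(-1,0,3)$, we find
$$Tx^0=(1,0,3),\qquad T^2x^0=\tfrac1{11}(12,7,29),\qquad x^1=(\tfrac{12}{11},0,3).$$
Hence $\|x^1\|>\|x^0\|$. By continuity, this persists for $\beta<2$ and $t<1$ close to these values.

(b) *The residual can increase.* In $\mathbb R^2$, let $f(x)=\frac1{20}(x_1^2+19x_2^2)$, $g=0$ and $\beta=1$. Choose $x^0$ so that $u^0=(\sqrt3,1)$. For $t=1$, we get $\theta_0=0.45$ and $u^1=(0.855\sqrt3,-1.755)$. Thus $\|u^1\|^2>5>\|u^0\|^2$, which again persists for $t$ close to $1$.

## 4. Convergence and convergence rate analysis

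In this section, we prove the main results. We work with
$$E_k:=\Phi(Tx^k)+\frac c2\|u^k\|^2,\qquad M:=\frac{12}c,\qquad R:=\operatorname{dist}(x^0,\operatorname{Fix}(T)).$$
The first lemma says that TKMA behaves like a subgradient step of size $h_k$, up to an error controlled by the decrease of $E_k$.

**Lemma 4.1.** *For all $k\in\mathbb N$ and $z\in\operatorname{dom}g$,*
$$E_k-E_{k+1}\ge\frac c2\left(\|u^k\|^2+\|u^{k+1}\|^2\right),\tag{4.1}$$
$$\langle u^k,x^k-z\rangle\le\Phi(z)-E_k,\tag{4.2}$$
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2h_k\big(E_k-\Phi(z)\big)+M(E_k-E_{k+1}).\tag{4.3}$$

*Proof.* Inequality (4.1) restates Proposition 3.2(i), and (4.2) follows from Lemma 2.1 with $y=x^k$. Lemma 2.1 with $y=Tx^k$, followed by Proposition 3.2(ii), gives
$$\begin{aligned}\langle v^k,x^k-z\rangle&=\langle v^k,Tx^k-z\rangle-\theta_k\|u^k\|^2\\&\le\Phi(z)-\Phi(T^2x^k)-\theta_k\|u^k\|^2\le\Phi(z)-E_k+\|u^k\|^2.\end{aligned}$$
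The weights $1+t\theta_k$ and $1-t$ in (3.1) are nonnegative and sum to $h_k$. Hence
$$\langle x^{k+1}-x^k,x^k-z\rangle\le-h_k\big(E_k-\Phi(z)\big)+\|u^k\|^2.$$
Expanding $\|x^{k+1}-z\|^2$ and using $\|x^{k+1}-x^k\|^2\le4\|u^k\|^2$ leaves an error of at most $6\|u^k\|^2$. By (4.1), this is at most $M(E_k-E_{k+1})$. ∎

**Theorem 4.2.** *Let $t\in[0,1]$ and $\beta\in(0,2/L)$. Then $\{x^k\}$ converges weakly to a minimizer of $F$. Moreover, $E_k=o(1/k)$ and*
$$\beta\big(F(Tx^k)-\min F\big)\le E_k\le\frac{13R^2}{c^2(k+1)},\qquad k\in\mathbb N.$$

*Proof.* For $\hat x\in\operatorname{Fix}(T)$, inequality (4.3) gives
$$\|x^{k+1}-\hat x\|^2+ME_{k+1}\le\|x^k-\hat x\|^2+ME_k-2cE_k.\tag{4.4}$$
Since $\|u^0\|\le2R$, it follows from (4.2) that $E_0\le2R^2$. Summing (4.4) for the fixed point nearest to $x^0$, we obtain
$$2c\sum_{k=0}^\infty E_k\le(1+2M)R^2\le\frac{25R^2}c.$$
The sequence $\{E_k\}$ is nonnegative and nonincreasing, so the stated bound follows. Also, $\frac k2E_k\le\sum_{j\ge\lfloor k/2\rfloor}E_j\to0$.

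In particular, $E_k\to0$ and $u^k\to0$. By (4.4), $\|x^k-\hat x\|$ converges for every fixed point $\hat x$, so Lemma 2.2 applies. ∎

Together with (4.1), this theorem shows that the *smallest* residual up to time $k$ is $o(1/k)$. By Example 3.3(b), we cannot pass to the last residual by monotonicity. The next lemma replaces that step. We state it abstractly because it applies to other methods as well.

**Lemma 4.3.** *Let $\Psi:\mathcal H\to(-\infty,+\infty]$ and $0<h\le M$. Suppose that sequences $\{x^k\},\{u^k\}\subset\mathcal H$, $\{E_k\}\subset\mathbb R$ and $\{h_k\}\subset[h,M]$ satisfy, for all $k\in\mathbb N$ and $z\in\operatorname{dom}\Psi$,*

- *(a) $\Psi(x^k+u^k)\le E_k$;*
- *(b) $\|u^k\|^2+\|u^{k+1}\|^2\le M(E_k-E_{k+1})$;*
- *(c) $\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2h_k(E_k-\Psi(z))+M(E_k-E_{k+1})$.*

*Then, with $K:=(5e)^4$,*
$$E_{n-1}-E_n\le\frac{KM^2}{h^2}\cdot\frac{E_m-E_n}{n-m}\qquad\text{for all }0\le m<n.$$

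*Proof.* By (b), $\{E_k\}$ is nonincreasing. Fix $n$, and assume $E_{n-1}>E_n$, since otherwise there is nothing to prove. For $i<n$, define the positive numbers
$$D_i:=E_i-E_n,\qquad H_i:=\sum_{k=i}^{n-1}h_k,\qquad S_i:=\sum_{k=i}^{n-1}h_kD_k.$$

We first show that
$$2S_i\le\big(\sqrt{H_i}+3\sqrt M\big)^2D_i.\tag{4.5}$$
This is an approximate form of the trapezoid (Hermite–Hadamard) inequality for convex functions. Let $d:=x^n-x^i$. We sum (c) over $k=i,\dots,n-1$, once with $z=x^n+u^n$ and once with $z=x^i+u^i$. In view of (a), this gives
$$\|u^n\|^2\le\|d+u^n\|^2-2S_i+MD_i,\tag{4.6}$$
$$\|d-u^i\|^2\le\|u^i\|^2+2H_iD_i-2S_i+MD_i.\tag{4.7}$$
When these are added, the terms $\|d\|^2$ cancel, and
$$2S_i\le(H_i+M)D_i+\langle d,u^i+u^n\rangle.$$
By (b), both $\|u^i\|$ and $\|u^n\|$ are at most $\sqrt{MD_i}$. Then (4.7) implies
$$\|d\|\le\sqrt{MD_i}+\sqrt{2(H_i+M)D_i}\le\big(2\sqrt{H_i}+3\sqrt M\big)\sqrt{D_i}.$$
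Thus $2S_i\le(H_i+4\sqrt{MH_i}+7M)D_i$, which proves (4.5).

We next deduce that $S_i$ grows at least quadratically in $H_i$. For $i\le n-2$, inequality (4.5) yields
$$S_{i+1}=S_i-h_iD_i\le S_i\exp\left(-\frac{2h_i}{(\sqrt{H_i}+3\sqrt M)^2}\right).$$
The interval $[H_{i+1},H_i]$ has length $h_i\le M$, so each of its points $\tau$ satisfies $\sqrt{H_i}\le\sqrt\tau+\sqrt M$. With $b:=4\sqrt M$, we obtain
$$\ln\frac{S_m}{S_{n-1}}\ge\int_{H_{n-1}}^{H_m}\frac{2\,d\tau}{(\sqrt\tau+b)^2}=\left[4\ln(\sqrt\tau+b)+\frac{4b}{\sqrt\tau+b}\right]_{H_{n-1}}^{H_m}\ge4\ln\frac{\sqrt{H_m}}{5\sqrt M}-4.$$
Hence $S_{n-1}\le KM^2S_m/H_m^2$. The result follows because $S_{n-1}\ge hD_{n-1}$, $S_m\le H_mD_m$ and $H_m\ge h(n-m)$. ∎

**Theorem 4.4.** *Let $t\in[0,1]$ and $\beta\in(0,2/L)$. Then*
$$\|Tx^n-x^n\|=o(1/n)\qquad\text{and}\qquad\|x^{n+1}-x^n\|=o(1/n).$$
*Moreover, there is a constant $C$, depending only on $\beta L$, such that for all $0\le m<n$,*
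$$\|Tx^n-x^n\|\le\frac{CR}n\qquad\text{and}\qquad\|Tx^n-x^n\|\le C\|Tx^m-x^m\|.$$

*Proof.* By Proposition 3.2(iii) and Lemma 4.1, Lemma 4.3 applies with $\Psi=\Phi$ and $h=c$. Setting $C_1:=KM^3/c^2$, we get
$$\|u^n\|^2\le M(E_{n-1}-E_n)\le C_1\frac{E_m-E_n}{n-m}.\tag{4.8}$$
For $m=\lfloor n/2\rfloor$, Theorem 4.2 shows that the right-hand side is $o(1/n^2)$ and at most $52C_1R^2/(cn)^2$. The rate for $\|x^{n+1}-x^n\|$ then follows from Proposition 3.2(iii).

For the last claim, we use (4.2) with $k=m$ and $z=Tx^n$, then Proposition 3.2(iii), the Cauchy–Schwarz inequality and (4.1):
$$E_m-E_n\le\|u^m\|\,\|Tx^n-x^m\|\le2\|u^m\|\sum_{k=m}^n\|u^k\|\le2\|u^m\|\sqrt{2(n-m)M(E_m-E_n)}.$$
Thus $E_m-E_n\le8M(n-m)\|u^m\|^2$, and (4.8) gives $\|u^n\|^2\le8MC_1\|u^m\|^2$. ∎

We have not optimized the constants. The proofs also remain valid if $t$ is replaced by any sequence $\{t_k\}\subset[0,1]$.

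We next show that the exponents are optimal, and that the summability condition of [7] can fail.

**Proposition 4.5.** *Fix $t\in[0,1]$, $L>0$ and $\beta\in(0,2/L)$. Let $\mathcal H=\mathbb R$ and $g=0$.*

- *(i) For each $\varepsilon>0$, there are $f$ and $x^0$ for which neither $\|u^k\|$ nor $\Phi(Tx^k)$ is $O(k^{-1-\varepsilon})$.*
- *(ii) There are $f$ and $x^0$ for which $\sum_k|\theta_{k+1}-\theta_k|=+\infty$.*

*Proof.* Let $\{d_j\}$ be positive and summable with $c\le d_{j+1}/d_j\le1$, and put $y_j:=\sum_{i\ge j}d_i$. Let $G$ interpolate the values $G(y_j)=d_j$ linearly, with $G=0$ on $(-\infty,0]$ and $G=d_0$ on $[y_0,\infty)$. Its slopes $1-d_{j+1}/d_j$ lie in $[0,\beta L]$, so $G=\beta f'$ for an admissible $f$, and $Ty_j=y_{j+1}$.

In one dimension $s^k=0$. Starting from $x^0=y_0$, we therefore have $x^k=y_{2k}$ and
$$\|u^k\|=d_{2k},\qquad\theta_k=\frac{d_{2k+1}}{d_{2k}},\qquad\Phi(Tx^k)\ge\sum_{j>2k}d_jd_{j+1}.$$
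For (i), take $d_j=(j+j_0)^{-1-\varepsilon/3}$ with $j_0$ large. For (ii), take $d_{j+1}/d_j=c$ when $4$ divides $j$, and $d_{j+1}=d_j$ otherwise. Then $\theta_k$ alternates between $c$ and $1$. ∎

**Theorem 4.6.** *Let $t\in[0,1]$ and $\beta\in(0,2/L)$. Suppose that, for some $\kappa>0$, we have $\Phi(z)\ge\kappa\operatorname{dist}(z,\operatorname{Fix}(T))^2$ whenever $\Phi(z)\le\Phi(Tx^0)$. Then*
$$E_{k+1}\le\Big(1-\frac{c\kappa}{4\kappa+2}\Big)E_k,\qquad k\in\mathbb N,$$
*and $\{x^k\}$ converges R-linearly in norm to a minimizer.*

*Proof.* Apply (4.2) with $z$ the fixed point nearest to $Tx^k$. This gives
$$E_k\le\|u^k\|^2+\|u^k\|\sqrt{E_k/\kappa}\le\Big(1+\frac1{2\kappa}\Big)\|u^k\|^2+\frac12E_k.$$
Hence $E_k\le(2+1/\kappa)\|u^k\|^2$, and (4.1) yields the contraction. Since $\|x^{k+1}-x^k\|^2\le8E_k/c$, the iterates converge R-linearly. ∎

## 5. Extension to monotone inclusions

In this section, we keep the gradient structure of the forward step only. Let $A$ be maximally monotone, suppose that $A+\nabla f$ has a zero, and let
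$$T:=(\mathcal I+\beta A)^{-1}\circ(\mathcal I-G),\qquad\beta\in(0,2/L).$$
There is no longer an objective function, but (2.1), (2.2) and (3.1) remain valid.

Fix $\hat x\in\operatorname{Fix}(T)$. We drop the index $k$ and write $x^+,u^+$ for $x^{k+1},u^{k+1}$. Since $T$ is still $2/(4-\beta L)$-averaged [4],
$$\Delta:=\|x-\hat x\|^2-\|Tx-\hat x\|^2\ge c\|u\|^2.\tag{5.1}$$
This bound degenerates as $\beta\to2/L$, whereas the following ones do not.

**Lemma 5.1.** *The following facts hold:*

- *(i) $\Delta\ge\|v\|^2-\frac13\|u-v\|^2$;*
- *(ii) if $\nabla f$ is affine, then $\Delta\ge\langle u,v\rangle$.*

*Proof.* We first prove (i). Let $a_0:=Gx-G\hat x$, $a_1:=GTx-G\hat x$ and $a:=a_1-a_0$. Inequality (2.2) for the pair $(x,\hat x)$ reads $\langle u+a_0,Tx-\hat x\rangle\le0$. Hence
$$\Delta=\|u\|^2-2\langle u,Tx-\hat x\rangle\ge\|u\|^2+2\langle a_0,Tx-\hat x\rangle.$$
Adding (2.1) for $(y,z)=(x,\hat x)$, $(Tx,x)$ and $(\hat x,Tx)$, and using $\beta L\le2$, we get
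$$\langle a_0,Tx-\hat x\rangle+\langle a,u\rangle\ge\tfrac14\big(\|a_0\|^2+\|a_1\|^2+\|a\|^2\big)\ge\tfrac38\|a\|^2.$$
Therefore $\Delta\ge\|u-a\|^2-\frac14\|a\|^2$. Put $r:=u-a-v$. Inequality (2.2) for the pair $(Tx,x)$ gives $\langle v,r\rangle\ge0$, so
$$\Delta\ge\|v\|^2+\|r\|^2-\tfrac14\|u-v-r\|^2\ge\|v\|^2-\tfrac13\|u-v\|^2.$$

We next prove (ii). The linear part $Q$ of $\mathcal I-G$ is self-adjoint with $\|Q\|\le1$. Let $P:=(\mathcal I-Q^2)^{1/2}$, $w:=x-\hat x$ and $r:=Qw-(Tx-\hat x)$. By (2.2), $\langle r,Tx-\hat x\rangle\ge0$, and hence $\Delta\ge\|Pw\|^2+\|r\|^2$. Moreover,
$$(\mathcal I+Q)u=-P(Pw)-(\mathcal I+Q)r.$$
The linear map $(p,q)\mapsto Pp+(\mathcal I+Q)q$ has squared norm $\|P^2+(\mathcal I+Q)^2\|=2\|\mathcal I+Q\|\le4$. Thus $\|(\mathcal I+Q)u\|^2\le4\Delta$. Finally, (2.2) gives $\|v\|^2\le\langle v,Qu\rangle$, so
$$\langle u,v\rangle\le\langle(\mathcal I+Q)u,v\rangle-\|v\|^2\le\tfrac14\|(\mathcal I+Q)u\|^2\le\Delta.\qquad∎$$

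**Theorem 5.2.** *Let $\beta\in(0,2/L)$ and $\hat x\in\operatorname{Fix}(T)$.*

- *(i) If $\nabla f$ is affine and $t\in[0,1)$, then $\|x^{k+1}-\hat x\|^2\le\|x^k-\hat x\|^2-(1-t)c\|u^k\|^2$.*
- *(ii) If $t\in[0,1/2]$, then $V_k:=\|x^k-\hat x\|^2+\|u^k\|^2$ satisfies $V_{k+1}\le V_k-\frac c{42}\|u^k\|^2$.*

*In both cases, $\{x^k\}$ converges weakly to a zero of $A+\nabla f$.*

*Proof.* We may assume $u\ne0$, and we measure all lengths in units of $\|u\|$. With $\sigma:=\|s\|$, we have $\theta^2+\sigma^2=\|v\|^2\le1$. Expanding the affine combinations in (1.2) gives
$$\|T^\theta x-\hat x\|^2=\|x-\hat x\|^2-(1+\theta)(\Delta-\theta),$$
$$\|x^+-\hat x\|^2=(1-t)\|T^2x-\hat x\|^2+t\|T^\theta x-\hat x\|^2-t(1-t)\sigma^2.$$
Since $\|T^2x-\hat x\|\le\|Tx-\hat x\|$, it follows that
$$\|x-\hat x\|^2-\|x^+-\hat x\|^2\ge(1-t)\Delta+t(1+\theta)(\Delta-\theta)+t(1-t)\sigma^2.\tag{5.2}$$
Item (i) now follows from (5.1) and Lemma 5.1(ii).

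For item (ii), note that (3.1) and nonexpansiveness give
$$\|u^+-ts\|=\|Tx^+-T^2x\|\le\|v-ts\|.\tag{5.3}$$

We first consider the case $\theta\le0$. The right-hand side of (5.2) is then at least $c/2$, so it suffices to show that $\|u^+\|\le1$. By (3.1), $\|x^+-x\|\le1+\theta+(1-t)\sigma$, and hence
$$\langle u^+,s\rangle=\langle Tx^+-Tx,s\rangle-(1-t)\sigma^2\le(1+\theta)\sigma.$$
Squaring (5.3), we obtain
$$\|u^+\|^2\le(1-t)\|v\|^2+t\big(\theta^2-\sigma^2+2(1+\theta)\sigma\big)\le1-t+t\big(\theta^2+(1+\theta)^2\big)\le1.$$

We next consider the case $\theta>0$. Since $v-ts=(1-t)v+t\theta u$, inequality (5.3) gives $\|u^+\|\le(1-t)\|v\|+t(\theta+\sigma)$. By convexity of the square, $\|u^+\|^2\le\|v\|^2+2t\theta\sigma$. Lemma 5.1(i) can be rewritten as
$$\Delta+\tfrac12(1-\|v\|^2)\ge\theta+\tfrac16\big((1-\theta)^2+\sigma^2\big).$$
The coefficient of $\Delta$ in (5.2) is $1+t\theta\in[1,2]$. Combining these facts yields
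$$V_k-V_{k+1}\ge q(t):=(1-t)\theta+\tfrac16\big((1-\theta)^2+\sigma^2\big)+t(1-t)\sigma^2-2t\theta\sigma.$$
The function $q$ is concave, and $q(0)\ge1/6$. Using $\theta\ge\theta^2$ and $\frac16\ge\frac1{42}+\frac17(\theta^2+\sigma^2)$, we also have
$$q(\tfrac12)=\tfrac16(1+\theta+\theta^2)+\tfrac5{12}\sigma^2-\theta\sigma\ge\tfrac1{42}+\tfrac{10}{21}\theta^2+\tfrac{47}{84}\sigma^2-\theta\sigma\ge\tfrac1{42},$$
because $4\cdot\frac{10}{21}\cdot\frac{47}{84}>1$. This proves (ii).

In both (i) and (ii), $\sum_k\|u^k\|^2<+\infty$ and $\|x^k-\hat x\|$ converges. Weak convergence follows from Lemma 2.2. ∎

The gradient cannot be replaced by a general cocoercive operator. Indeed, the map (1.4) is a forward step with $\beta=1$ for a linear operator that is $1/L$-cocoercive with $L=5/3$. For constant relaxation, a related benefit of quadratic $f$ is known when $\beta<1/L$ [5].

## 6. Applications

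In this section, we apply our results to the two problems tested in [7], and then give a consequence of Lemma 4.3 for line search methods.

### 6.1. Image denoising

Consider the model $\min_w\frac12\|w-b\|^2+\mu\|Bw\|_1$, where $b$ is the noisy image and $B$ is the first-order difference matrix, with $\|B\|^2\le8$. The operator used in [7, 11] is (1.1) with $\beta=1$,
$$f(y)=\frac1{2\lambda}\|\lambda B^\top y-b\|^2,$$
and $g$ the indicator function of the box $Y:=\{y:\|y\|_\infty\le\mu/\lambda\}$. We may take $L=8\lambda$.

For a minimizer $\hat y$, first-order optimality gives $\Phi(y)\ge\frac\lambda2\|B^\top(y-\hat y)\|^2$ on $Y$. The solution set is therefore $\{y\in Y:B^\top y=B^\top\hat y\}$. By Hoffman's error bound [8], the distance from $y\in Y$ to this polyhedron is at most a constant times $\|B^\top(y-\hat y)\|$.

Theorem 4.6 thus applies. For every $\lambda\in(0,1/4)$ and $t\in[0,1]$, the images $b-\lambda B^\top y^k$ produced by TKMA converge linearly to the denoised image. This includes the choice $\lambda=0.999/4$, $t=1/2$ of [7].

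### 6.2. Low-rank matrix completion

Here $f(X)=\frac12\|P_\Omega(X-X_{\rm obs})\|_F^2$, where $P_\Omega$ keeps the observed entries, and $g$ is the indicator function of a nuclear norm ball. Thus $L=1$.

For the parameters $\beta=1.99$ and $t=1/2$ of [7], Theorems 4.2 and 4.4 show that the iterates converge to a solution, with objective gap and residual $o(1/k)$. By Theorem 5.2(i), the distance to every solution is nonincreasing.

### 6.3. Gradient descent with line search

**Corollary 6.1.** *Let $f$ be convex and differentiable with a minimizer. Let $x^{k+1}=x^k-h_k\nabla f(x^k)$, where $0<h\le h_k\le\bar h$ and, for some $\eta\in(0,1)$,*
$$f(x^{k+1})\le f(x^k)-\eta h_k\|\nabla f(x^k)\|^2,\qquad k\in\mathbb N.$$
*Then $\|\nabla f(x^k)\|=o(1/k)$.*

*Proof.* Set $\Psi:=f-\min f$, $E_k:=\Psi(x^k)$, $u^k:=0$ and $M:=\bar h/\eta$. Conditions (a) and (b) of Lemma 4.3 are immediate. Condition (c) follows from convexity and $h_k^2\|\nabla f(x^k)\|^2\le M(E_k-E_{k+1})$.

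Summing (c) at a minimizer gives $\sum_kE_k<+\infty$, so $E_k=o(1/k)$, as in [10]. Lemma 4.3 with $m=\lfloor n/2\rfloor$ then yields
$$\eta h\|\nabla f(x^{n-1})\|^2\le E_{n-1}-E_n=o(1/n^2).\qquad∎$$

This covers Armijo backtracking with a fixed trial step on a convex function with Lipschitz gradient. The accepted steps may exceed $2/L$, so the gradient norms need not be monotone.

## 7. Conclusion

On proximal gradient operators, TKMA converges for every combination coefficient in $[0,1]$ and every step size below $2/L$. Its objective gap and last-iterate residual are $o(1/k)$, and this exponent is optimal. The reason is geometric: the adaptive momentum places $x^{k+1}$ in the ball with diameter $[Tx^k,T^2x^k]$, from which a proximal gradient step cannot raise the objective above $F(Tx^k)$.

One case of the extension in section 5 is not settled. We do not know whether TKMA converges for all $t\in(1/2,1)$ and $\beta\in(0,2/L)$ when $f$ is not quadratic and $A$ is not a subdifferential.
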